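# A Rich Parametrization Suffices for Global Learning of Deterministic Policies in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the effect behind the local superlinear convergence of quasi-Newton policy gradient also makes global learning tractable. We consider finite-horizon problems with unknown stochastic dynamics on an arbitrary state space. The optimal action-value function is assumed strongly convex in the action, with a Lipschitz Hessian. If the optimal policy is linear in known features, a model-free algorithm with resets finds an $\varepsilon$-optimal policy in polynomial time. It needs no initial guess, critic, state coverage or closure under policy improvement. If the features are only accurate to a fixed inverse-polynomial tolerance, optimal actions can still be computed to any accuracy in polynomial time. We also treat discounted problems and learning without resets, and we prove three exponential lower bounds that delimit the results.

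## I. INTRODUCTION

Stochastic optimal control problems are commonly posed as Markov Decision Processes (MDPs). Dynamic Programming solves them exactly, but it needs a model and scales badly with the state dimension. Reinforcement Learning (RL) works from sampled transitions instead. For continuous actions, a standard approach is to tune the parameters of a deterministic policy [1].

Kordabad, Esfahani, Cai and Gros [2] proposed a model-free quasi-Newton iteration for this task. They call a parametrization *rich* if it contains the optimal policy. The value function is then stationary at the optimum, the model-dependent part of the Hessian vanishes there, and convergence is superlinear. Their result assumes that the iterates converge, that expectations are exact, and that the optimal policy is represented exactly. It leaves open whether richness allows one to *find* the optimal policy with a reasonable amount of data and computation.

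Global guarantees usually require much more than richness. They rely on linear-quadratic structure [3], or on state coverage together with exact or approximate closure under policy improvement [4], [5]. With finitely many actions, richness alone is insufficient. Exponentially many samples can be needed for a linear optimal policy [6], with a simulator [7], and with an exploratory initial distribution [8]. The obstacle is that errors made at later stages are amplified at earlier ones.

Curvature is known to reduce this amplification. For rich finite-horizon classes, [4] gives conditions that exclude suboptimal stationary points. Chen, Hu and Zhao [9] obtain polynomial rates. They assume gradient dominance under the state distributions of all policies, and an inequality on the coupling between stages. Curvature also yields fast rates for value-based methods [10], [11]. Closest to our work, Foster, Mhammedi and Rohatgi [12] use second-order error propagation and resets to solve entropy-regularized problems with linear softmax policies. There, the optimal policy determines the whole dependence of the action-value function on the action. A deterministic policy only locates the minimum of that function, whose shape remains unknown and varies with the state.

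In this paper, we answer the question for deterministic policies under a curvature assumption on the optimal action-value function alone. We first show that rollouts of a controller with error $\eta$ yield actions with error $O(\eta^{4/3})$. This superlinear gain absorbs the loss incurred in generalizing between states, which gives a global polynomial-time algorithm (Theorem 2 and Corollary 1). The same gain removes the error floor caused by an inexact parametrization (Theorem 3). Theorems 4 and 5 cover discounted problems and learning without resets. Finally, Theorem 6 shows that the problem is exponentially hard if the Lipschitz bound on the Hessian is dropped, and that both extensions need their additional hypotheses.

## II. SUPERLINEAR POLICY IMPROVEMENT FROM ROLLOUTS

Let $\mathbb B_r$ be the Euclidean ball of radius $r$ about the origin, and let $\mathcal P$ be the projection onto $\mathbb B_1$. The notation $\tilde O$ hides polylogarithmic factors.

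We consider an MDP with $H$ stages. The state $s$ lies in an arbitrary measurable space and includes its stage $h$. An action $a\in\mathbb B_2\subset\mathbb R^m$ produces a random cost $\ell\ge0$ and a next state $s^+$. Costs are scaled so that their sum along any trajectory, from any state, is at most $1$. The optimal value functions satisfy

$$
Q^\star(s,a)=\mathbb E[\ell+V^\star(s^+)\mid s,a],\qquad V^\star(s)=\min_a Q^\star(s,a), \tag{1}
$$

with $V^\star=0$ after stage $H$. We write $J(\pi)$ for the expected cost of a policy from the initial distribution, and $J^\star$ for its minimum.

The dynamics and costs are unknown. The learner can draw initial states. It can also call a simulator at any state it has already met, which we call a *reset*. Each call uses fresh randomness.

**Assumption 1.** *For every $s$, the function $Q^\star(s,\cdot)$ is twice continuously differentiable, with*

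$$
\mu I\preceq\nabla_a^2Q^\star(s,a)\preceq LI .
$$

*Its Hessian is $M$-Lipschitz in operator norm, and its minimizer $\pi^\star(s)$ lies in $\mathbb B_1$. The bounds are known and, without loss of generality, $\mu\le1\le L,M$.*

Assumption 1 is a uniform, action-space counterpart of the nondegeneracy and Lipschitz Hessian conditions in [2]. It asks for no regularity in the state, and it says nothing about suboptimal policies. Section VI verifies it for a class of nonlinear systems.

**Definition 1.** *An action $a$ is $\eta$-accurate at $s$ if $|a-\pi^\star(s)|\le\eta$. A controller is any procedure that maps states to actions, possibly using memory, randomness and the simulator. It is $\eta$-accurate if all its actions are. A rollout from $(s,a)$ applies $a$ at $s$ and then follows a controller to the end.*

The following lemma is a non-asymptotic form of the stationarity used in [2].

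**Lemma 1.** *Under Assumption 1, the cost $Z$ of a rollout from $(s,a)$ with an $\eta$-accurate controller satisfies*

$$
0\le \mathbb E[Z\mid\text{past}]-Q^\star(s,a)\le HL\eta^2/2 .
$$

*Proof.* Let $(s_t,a_t)$ be the later state-action pairs of the rollout. Telescoping (1) shows that the middle expression equals

$$
\mathbb E\Big[\sum_t\big(Q^\star(s_t,a_t)-V^\star(s_t)\big)\,\Big|\,\text{past}\Big].
$$

The gradient of $Q^\star(s_t,\cdot)$ vanishes at its interior minimizer, so each term lies in $[0,L\eta^2/2]$. ∎

The bias in Lemma 1 may depend on $a$ in an arbitrary way. We therefore need a minimization routine that tolerates such a bias. For $\beta,\delta\in(0,1)$, set

$$
r=\Big(\frac{\mu\beta}{2\sqrt m\,M}\Big)^{1/2},\quad \tau=\frac{Mr^3}{4},\quad k=\Big\lceil\frac L\mu\ln\frac2\beta\Big\rceil,\quad N=\Big\lceil\frac{\ln(4mk/\delta)}{2\tau^2}\Big\rceil. \tag{2}
$$

The routine starts at $a_0=0$. At step $j$, it averages $N$ oracle values at each of the points $a_j\pm re_i$, $i=1,\dots,m$. It forms the vector $g_j$ of central differences and sets $a_{j+1}=\mathcal P(a_j-g_j/L)$. It returns $a_k$. The number of oracle calls is

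$$
R(\beta,\delta)=2mkN=\tilde O\big(m^{5/2}LM\mu^{-4}\beta^{-3}\big). \tag{3}
$$

**Lemma 2.** *Let $f:\mathbb B_2\to\mathbb R$ have the properties required of $Q^\star(s,\cdot)$ in Assumption 1, with minimizer $a^\star$. Suppose that each oracle call at $a$ returns $Z\in[0,1]$ with $|\mathbb E[Z\mid\text{past}]-f(a)|\le\tau$. Then $|a_k-a^\star|\le\beta$ with probability at least $1-\delta$.*

*Proof.* Since $r\le1$, all queries lie in $\mathbb B_2$. By the Azuma–Hoeffding inequality, each average is within $2\tau$ of $f$, except with probability $2e^{-2N\tau^2}\le\delta/(2mk)$. Suppose that all $2mk$ averages are this accurate.

By Taylor's formula, each coordinate of $g_j$ has error at most $2\tau/r+Mr^2/6\le Mr^2$. Hence $|g_j-\nabla f(a_j)|\le\mu\beta/2$. The map $a\mapsto a-\nabla f(a)/L$ is a $(1-\mu/L)$-contraction, and $\mathcal P$ is nonexpansive. Both fix $a^\star$, so

$$
|a_{j+1}-a^\star|\le(1-\mu/L)\,|a_j-a^\star|+\mu\beta/(2L).
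$$

This gives $|a_k-a^\star|\le e^{-k\mu/L}+\beta/2\le\beta$. ∎

Let $\mathrm{Improve}(s,\beta,\delta)$ denote this routine with rollouts from $s$ as its oracle. Define

$$
\bar\eta=\frac{\mu^3}{128\,m^{3/2}MH^2L^2}. \tag{4}
$$

**Theorem 1 (Superlinear improvement).** *Under Assumption 1, suppose that the rollouts use an $\eta$-accurate controller and that*

$$
\eta^4\le\bar\eta\,\beta^3. \tag{5}
$$

*Then $\mathrm{Improve}(s,\beta,\delta)$ returns a $\beta$-accurate action with probability at least $1-\delta$, conditionally on the past.*

*Proof.* We have $\tau^2=(\mu\beta)^3/(128\,m^{3/2}M)$, so (5) is equivalent to $HL\eta^2\le\tau$. By Lemma 1 the bias is at most $\tau/2$, and Lemma 2 applies. ∎

An error $\eta$ at the later stages thus becomes an error $\eta(\eta/\bar\eta)^{1/3}$ at the current state. For small $\eta$, this gain exceeds any prescribed factor.

## III. GLOBAL POLICY LEARNING

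Theorem 1 requires an accurate controller. In this section we build one without any initial guess, using the following assumption.

**Assumption 2 (Rich parametrization).** *Features $\Phi(s)\in\mathbb R^{m\times d}$ with $\|\Phi(s)\|\le1$ are known, as is a bound $B\ge1$. For each stage $h$ there is a vector $\theta_h^\star$ with $|\theta_h^\star|\le B$ such that*

$$
|\pi^\star(s)-\Phi(s)\theta^\star_h|\le\zeta\qquad\text{for all states }s\text{ of stage }h.
$$

The parametrized policy is $\pi_\theta(s)=\mathcal P(\Phi(s)\theta_h)$, and $\zeta=0$ is richness in the sense of [2]. The features may be arbitrary nonlinear functions of the state. We use them only through a regression procedure that recognizes when it cannot predict, in the spirit of [13].

**Definition 2.** *A predictor keeps a memory of states with labels in $\mathbb B_1$. Given a state, it either rejects it or predicts an action in $\mathbb B_1$. A state is stored only if the current memory rejects it. We call it an $(n,\beta,\eta)$-predictor, with $\beta\le\eta$, if the following holds whenever all labels are $\beta$-accurate: every prediction is $\eta$-accurate, and at most $n$ states are ever stored.*

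**Lemma 3.** *For $\eta\le1/2$, let*

$$
n(\eta)=2d\log_2(16dB^2/\eta^2),\qquad \beta(\eta)=\eta\big/\big(6\sqrt{n(\eta)}\big).
$$

*If Assumption 2 holds with $\zeta\le\beta(\eta)$, then each stage has an $(n(\eta),\beta(\eta),\eta)$-predictor that runs in polynomial time.*

*Proof.* Write $n=n(\eta)$, $\beta=\beta(\eta)$ and $\lambda=\eta^2/(4B^2)$. For stored features $\Phi_j$ and labels $b_j$, set

$$
\Gamma=\lambda I+\sum_j\Phi_j^\top\Phi_j,\qquad \hat\theta=\Gamma^{-1}\sum_j\Phi_j^\top b_j .
$$

Predict $\mathcal P(\Phi(s)\hat\theta)$ if $\Phi(s)\Gamma^{-1}\Phi(s)^\top\preceq I$, and reject $s$ otherwise.

Storing a rejected state multiplies $\det\Gamma$ by $\det(I+\Phi\Gamma^{-1}\Phi^\top)\ge2$. After $i\ge1$ insertions we therefore have $2^i\le(1+i/\lambda)^d\le(2i/\lambda)^d$. Using $\log_2x\le1+x/2$ with $x=i/d$ gives $i\le2d\log_2(4d/\lambda)=n$.

Let $X$ stack the matrices $\Phi_j$ and $\sqrt\lambda I$. Let $y$ stack the vectors $b_j-\Phi_j\theta_h^\star$ and $-\sqrt\lambda\,\theta_h^\star$. Then $X^\top X=\Gamma$, and $X(\hat\theta-\theta_h^\star)$ is the orthogonal projection of $y$ onto the range of $X$. At a state that is not rejected, $\Phi(s)^\top\Phi(s)\preceq\Gamma$. Hence

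$$
|\Phi(s)(\hat\theta-\theta_h^\star)|^2\le|y|^2\le4n\beta^2+\lambda B^2=\eta^2/9+\eta^2/4 .
$$

Adding $\zeta\le\eta/6$ to the square root leaves an error below $\eta$, and projection does not increase it. ∎

For this predictor, condition (5) reads $216\,\eta\,n(\eta)^{3/2}\le\bar\eta$. The left side increases on $(0,1/2]$. The condition therefore holds for all $\eta$ up to a threshold $\eta_0$, where

$$
1/\eta_0=\tilde O\big(d^{3/2}/\bar\eta\big). \tag{6}
$$

We can now state the algorithm. It keeps one predictor per stage, each initially empty.

> **Act$(s)$.** If the predictor for the stage of $s$ makes a prediction, return it. Otherwise compute $b=\mathrm{Improve}(s,\beta,\delta/(Hn))$, using Act as the rollout controller. Store $(s,b)$ and return $b$.

Recursing on unfamiliar states is an established device in value-based RL [14]–[16]. Those works control the errors through a gap between actions, or through linear action values for all policies. Here Theorem 1 takes over that role.

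**Theorem 2 (Global learning).** *Suppose that Assumption 1 holds and that each stage has an $(n,\beta,\eta)$-predictor satisfying (5). Call Act on any sequence of states, possibly infinite and adaptively chosen. With probability at least $1-\delta$, every returned action is $\eta$-accurate, and the total number of simulator calls is at most*

$$
H^2n\,R\big(\beta,\delta/(Hn)\big).
$$

*Proof.* A call of Improve at stage $h$ invokes Act only at later stages. Hence the recursion terminates. For the same reason, the memory of stage $h$ does not change between the rejection of a state and its storage.

For the analysis, consider a *repaired run*, in which every output of Improve that is not $\beta$-accurate is replaced by $\pi^\star(s)$. In this run all labels are $\beta$-accurate. Consequently Act is $\eta$-accurate with certainty, and Improve is called at most $Hn$ times.

Theorem 1 then applies to each of these calls, so each needs repair with conditional probability at most $\delta/(Hn)$. With probability at least $1-\delta$, no repair ever occurs, and the repaired run is the actual run.

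Each call of Improve makes $R$ rollouts of at most $H$ transitions. Charging the transitions of nested calls to those calls gives the stated count. ∎

The next corollary extracts an ordinary parametrized policy, which no longer needs the simulator.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $\zeta=0$, and let $\varepsilon\in(0,1)$. There is an algorithm that, with probability at least $1-2\delta$, returns $\hat\theta$ with $J(\pi_{\hat\theta})\le J^\star+\varepsilon$. It uses*

$$
\tilde O\Big((dm)^{5/2}H^2LM\mu^{-4}\,\big[\eta_0^{-3}+(HL/\varepsilon)^{3/2}\big]\Big) \tag{7}
$$

*simulator calls. Its running time is polynomial in $d,m,H,L,M,1/\mu,1/\varepsilon,\log B$ and $\log(1/\delta)$.*

*Proof.* Take $\eta=\min\{\eta_0,\sqrt{\varepsilon/(HL)}\}$ and the predictors of Lemma 3. Run episodes with Act until

$$
T=\big\lceil(2/\varepsilon)\ln((Hn+1)/\delta)\big\rceil
$$

consecutive episodes contain no rejection. Then return the current regression parameters. There are at most $Hn+1$ attempts at such a run of episodes.

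Suppose that an attempt starts from a memory for which $\pi_{\hat\theta}$ meets a rejected state with probability above $\varepsilon/2$. This attempt succeeds with probability at most $e^{-T\varepsilon/2}\le\delta/(Hn+1)$. So, with probability at least $1-2\delta$, all labels are accurate and the returned policy meets a rejected state with probability at most $\varepsilon/2$.

Now telescope (1) up to the first rejected state. The excess cost before that state is at most $HL\eta^2/2\le\varepsilon/2$. The excess cost from that state on is at most $1$. This proves the performance bound. Theorem 2 and (3) give (7), which also dominates the $H(Hn+1)T$ transitions of the episodes. ∎

**Remark 1.** Bound (7) contains no state dimension and no coverage coefficient. Its exponent $3/2$ in $1/\varepsilon$ is the optimal one for noisy minimization of a single function with this smoothness [17]. We have not optimized the other exponents.

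In practice $\zeta>0$, and then no choice of $\theta$ need be optimal. The next theorem shows that one fixed accuracy is nevertheless enough. Nested rollouts ordinarily multiply the cost at every level. With superlinear improvement, only $O(\log\log(1/\eta))$ levels are needed, and the product stays polynomial. A related use of smoothness appears in entropy-regularized planning [18].

**Theorem 3 (Exact control from an inexact parametrization).** *Suppose that the hypotheses of Theorem 2 hold at one accuracy $\eta_1\le\bar\eta^2$. Then, for every $\eta\in(0,\eta_1)$, there is a controller with the following properties.*

1. *Each action is $\eta$-accurate with probability at least $1-\delta-\eta^2$.*
2. *The expected cost of an episode is at most $J^\star+2HL\eta^2+\delta$.*
3. *Each decision makes at most $C\eta^{-33}$ calls to the simulator and to Act, where $C$ is an absolute constant. For fixed problem constants, the count is at most $\eta^{-12-o(1)}$ as $\eta\to0$.*

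*Act runs at accuracy $\eta_1$, so its own total budget from Theorem 2 does not depend on $\eta$.*

*Proof.* See Appendix A. ∎

By Lemma 3, the theorem applies whenever $\zeta\le\beta(\eta_1)$, with $\eta_1=\min\{\eta_0,\bar\eta^2\}$. This tolerance is inverse polynomial in the problem constants and independent of the target accuracy. Unlike the policy of Corollary 1, this controller uses the simulator at decision time.

**Remark 2.** Theorems 2 and 3 are not restricted to linear features. For any class containing $\pi^\star$, one may predict at $s$ when all members that fit the labels within $\beta$ agree at $s$ within $\eta$. Then $n$ is a variant of the eluder dimension [19].

If $\pi^\star$ is merely $L_\pi$-Lipschitz on a compact metric space, one may return the label of any stored state within distance $\eta/(2L_\pi)$. Here $\beta=\eta/2$, $n$ is a packing number, and (5) holds for $\eta\le\bar\eta/8$. By Theorem 3, a packing at one fixed resolution then serves for every target accuracy.

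## IV. DISCOUNTED PROBLEMS AND LEARNING WITHOUT RESETS

We first turn to the time-invariant discounted setting of [2]. Let the stage costs lie in $[0,1-\gamma]$, and put $H=1/(1-\gamma)$. There is no last stage at which the recursion can stop. We therefore recurse on the discount factor, a continuation idea also used in [20].

**Theorem 4.** *Suppose that, for every discount factor in $[0,\gamma]$, Assumption 1 holds with the same constants and the optimal policy has an $(n,\beta,\eta)$-predictor satisfying (5). Then the conclusion of Theorem 2 holds for the discount factor $\gamma$, with $\tilde O(H^2nR/\tau)$ simulator calls. If this accuracy is at most $\bar\eta^2$, the conclusion of Theorem 3 holds as well.*

*Proof.* Let $K=\lceil4H/\tau\rceil$, $\gamma_j=j\gamma/K$ and $T=\lceil H\ln(4/\tau)\rceil$. For $j=0,\dots,K$, give a controller $\mathrm{Act}_j$ its own predictor for the discount factor $\gamma_j$.

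At a rejected state, $\mathrm{Act}_j$ runs the routine of Lemma 2 with failure probability $\delta/((K+1)n)$. For $j=0$, the oracle returns the stage cost. For $j\ge1$, it returns the $\gamma_{j-1}$-discounted cost of a $T$-step rollout with $\mathrm{Act}_{j-1}$.

If $\mathrm{Act}_{j-1}$ is $\eta$-accurate, the bias of this oracle relative to $Q^\star_{\gamma_j}$ has three parts.

- The action errors contribute at most $HL\eta^2/2\le\tau/2$, by the proof of Lemma 1.
- Truncation contributes at most $\gamma^T\le\tau/4$.
- The change of discount factor alters the cost of any trajectory, and hence $Q^\star$, by at most $K^{-1}(1-\gamma)\sum_{t\ge1} t\gamma^{t-1}=H/K\le\tau/4$.

So Lemma 2 applies. The repaired-run argument now goes through with $j$ in place of the stage. Thus $\mathrm{Act}_K$ is the required controller, and it uses at most $(K+1)nRT$ simulator calls. Appendix A covers the last claim. ∎

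We now return to the finite horizon. If the features are sufficiently excited, ordinary episodes on the real system can replace resets. The algorithm proceeds backward in time, as in [21].

**Theorem 5.** *Let Assumptions 1 and 2 hold with $\zeta=0$ and $B=1$. Suppose that a given policy satisfies $\mathbb E[\Phi(s_h)^\top\Phi(s_h)]\succeq\nu I$ at every stage. Let $\bar\eta'$ be (4) with $(m,\mu)$ replaced by $(d,\nu\mu)$. For any $\eta\le\bar\eta'$,*

$$
\tilde O\big(Hd^{5/2}LM(\nu\mu)^{-4}\eta^{-3}\big)
$$

*episodes without resets suffice to find all $\theta_h^\star$ within $\eta$, with probability at least $1-\delta$. The resulting policy has cost at most $J^\star+HL\eta^2/2$.*

*Proof.* Under the given policy, define $f_h(\theta)=\mathbb E[Q^\star(s_h,\Phi(s_h)\theta)]$ for $|\theta|\le2$. Its minimizer is $\theta_h^\star$. Its Hessian is $M$-Lipschitz and lies between $\nu\mu I$ and $LI$.

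Proceed from $h=H$ down to $1$. To query $f_h$ at $\theta$, follow the given policy until stage $h$, apply $\Phi(s_h)\theta$, and then use the parameters already learned. Return the cost from stage $h$ on.

If the later parameters are within $\eta$, they define an $\eta$-accurate controller, and the bias is at most $HL\eta^2/2$. Condition (5) holds with $\beta=\eta$ and $\bar\eta'$. Hence Lemma 2, with failure probability $\delta/H$, finds $\theta_h^\star$ within $\eta$. The cost bound follows from the telescoping in Lemma 1. ∎

## V. LOWER BOUNDS

For a single strongly convex function, a Lipschitz Hessian only improves the polynomial rate of minimization. In a multistage problem it separates polynomial from exponential cost. The next theorem establishes this, and it also shows that the extra hypotheses of Theorems 4 and 5 cannot simply be dropped.

**Theorem 6.** *There is a constant $c>0$ such that, for every sufficiently large integer $W$, there are three families of problems indexed by an unknown unit vector $u$. In each family $m=d=W$, the parametrization is exactly rich with $B=1$, and Assumption 1 holds with $L$ and $1/\mu$ polynomial in $W$. The optimal action at the initial state is $u$. The families have the following further properties.*

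- **(a)** *$H=W$, resets are allowed, and all action Hessians lie between $I/(14W)$ and $3I/(14W)$. However, $M$ is only bounded by $O(2^W)$.*
- **(b)** *The problem is time-invariant with $\gamma=1-1/W$, resets are allowed, and $Q^\star$ is quadratic in the action. The assumptions are imposed at this discount factor only.*
- **(c)** *$H=W^2$ and $Q^\star$ is quadratic in the action, but resets are not allowed.*

*In each family, any algorithm that returns an action within $1/2$ of $u$, with probability at least $1/2$ for every $u$, needs at least $2^{cW}$ transitions.*

*Proof.* See Appendix B. ∎

By strong convexity, any deterministic policy with cost at most $J^\star+\mu/8$ provides such an action. The bounds therefore apply to policy learning. Part (b) shows in particular that richness and curvature at one discount factor cannot give a global polynomial bound for the iteration of [2], or for any other method.

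## VI. ANALYTICAL EXAMPLE

In this section, we verify Assumption 1 for sampled nonlinear systems of any state dimension. Consider

$$
s^+=s+\Delta\big(f(s)+Ga\big)+\sigma\sqrt\Delta\,\xi,\qquad \ell=\Delta\big(q(s)+\rho|a|^2/2\big),
$$

where $\xi$ is standard Gaussian, $0\le q\le1$, and $f$ and $q$ are $L_0$-Lipschitz. Neither linearity of $f$ nor convexity of $q$ is required.

The Lipschitz constants $K_h$ of $V^\star$ satisfy $K_h\le\Delta L_0+(1+\Delta L_0)K_{h+1}$. Hence $K_h\le K:=e^{L_0H\Delta}-1$, which depends on $H$ and $\Delta$ only through the physical time span $H\Delta$.

Let $U(y)=\mathbb E[V^\star_{h+1}(y+\sigma\sqrt\Delta\,\xi)]$. Gaussian integration by parts gives

$$
|\nabla U|\le K,\qquad \|\nabla^2U\|\le\frac{K}{\sigma\sqrt\Delta},\qquad\|\nabla^3U\|\le\frac{\sqrt2K}{\sigma^2\Delta}.
$$

Since $Q^\star(s,a)=\ell+U(s+\Delta f(s)+\Delta Ga)$, we have

$$
\nabla_a^2Q^\star=\Delta\rho I+\Delta^2G^\top\nabla^2U\,G .
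$$

Suppose that the sampling time satisfies $\sqrt\Delta\le\rho\sigma/(2\|G\|^2K)$. Then this Hessian lies between $\Delta\rho I/2$ and $3\Delta\rho I/2$, and it is Lipschitz with constant $\sqrt2\,\Delta^2\|G\|^3K/\sigma^2$. The minimizer has norm at most $\|G\|K/\rho$, which is at most $1$ for a suitable unit of action. After dividing the cost by $H\Delta(1+2\rho)$, Assumption 1 holds.

A second example shows that Assumptions 1 and 2 together place no restriction on the dynamics. Take any transition kernel and any measurable function $v$ with values in $[0,1]$, set to zero after stage $H$. Take any $A(s,\cdot):\mathbb B_2\to[0,1]$ that satisfies the Hessian bounds and vanishes at $\Phi(s)\theta_h^\star\in\mathbb B_1$. With

$$
\ell=\frac{1+v(s)-v(s^+)+A(s,a)}{3H},
$$

backward induction gives $Q^\star(s,a)=(H-h+1+v(s)+A(s,a))/(3H)$. Corollary 1 thus applies even when the model and the value function are arbitrary measurable objects.

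## VII. CONCLUSION

We have shown that, under smooth strong convexity of the optimal action-value function, a rich linear parametrization suffices for global, model-free, polynomial-time learning over a finite horizon. The parametrization only needs a fixed accuracy, because superlinear improvement supplies the rest. The lower bounds show that the smoothness behind this superlinear rate cannot be dropped. The polynomial bounds are far from practical in their present form. Reducing them, and treating action-value functions with several minima, remain open.

## REFERENCES

[1] D. Silver et al., "Deterministic policy gradient algorithms," ICML, 2014.

[2] A. B. Kordabad, H. N. Esfahani, W. Cai, S. Gros, "Quasi-Newton iteration in deterministic policy gradient," ACC, 2022.

[3] M. Fazel, R. Ge, S. Kakade, M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," ICML, 2018.

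[4] J. Bhandari, D. Russo, "Global optimality guarantees for policy gradient methods," *Operations Research*, 2024.

[5] A. Agarwal, S. Kakade, J. Lee, G. Mahajan, "On the theory of policy gradient methods," *JMLR*, 2021.

[6] S. Du, S. Kakade, R. Wang, L. Yang, "Is a good representation sufficient for sample efficient reinforcement learning?" ICLR, 2020.

[7] A. Krishnamurthy, G. Li, A. Sekhari, "The role of environment access in agnostic reinforcement learning," arXiv:2504.05405.

[8] G. Li, "The sample complexity of policy learning with μ-resets," arXiv:2608.07772.

[9] X. Chen, Y. Hu, M. Zhao, "Landscape of policy optimization for finite horizon MDPs with general state and action," preprint, 2024.

[10] Y. Duan, M. Wainwright, "Taming 'data-hungry' reinforcement learning? Stability in continuous state-action spaces," NeurIPS, 2024.

[11] S. Wang, J. Blanchet, P. Glynn, "Fast convergence of policy regret in learning stochastic optimal control," arXiv:2605.26361.

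[12] D. Foster, Z. Mhammedi, D. Rohatgi, "Is a good foundation necessary for efficient reinforcement learning?" COLT, 2025.

[13] L. Li, M. Littman, T. Walsh, "Knows what it knows: A framework for self-aware learning," ICML, 2008.

[14] S. Du, J. Lee, G. Mahajan, R. Wang, "Agnostic Q-learning with function approximation in deterministic systems," NeurIPS, 2020.

[15] G. Li, Y. Chen, Y. Chi, Y. Gu, Y. Wei, "Sample-efficient reinforcement learning is feasible for linearly realizable MDPs with limited revisiting," NeurIPS, 2021.

[16] D. Yin, B. Hao, Y. Abbasi-Yadkori, N. Lazić, C. Szepesvári, "Efficient local planning with linear function approximation," ALT, 2022.

[17] B. Polyak, A. Tsybakov, "Optimal order of accuracy of search algorithms in stochastic optimization," *Problems of Information Transmission*, 1990.

[18] J.-B. Grill, O. Domingues, P. Ménard, R. Munos, M. Valko, "Planning in entropy-regularized Markov decision processes and games," NeurIPS, 2019.

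[19] D. Russo, B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," NeurIPS, 2013.

[20] J. Perdomo, J. Umenberger, M. Simchowitz, "Stabilizing dynamical systems via policy gradient methods," NeurIPS, 2021.

[21] J. A. Bagnell, S. Kakade, A. Ng, J. Schneider, "Policy search by dynamic programming," NeurIPS, 2003.

[22] Y. Singer, J. Vondrák, "Information-theoretic lower bounds for convex optimization with erroneous oracles," NeurIPS, 2015.

[23] G. Weisz, P. Amortila, C. Szepesvári, "Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions," ALT, 2021.

[24] Y. Wang, R. Wang, S. Kakade, "An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap," NeurIPS, 2021.

[25] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, 1997.

## APPENDIX

### A. Proof of Theorem 3

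Set $x_i=(\eta/\bar\eta)^{(3/4)^i}$ and $y_i=\bar\eta x_i$. Then $y_0=\eta$ and $y_{i+1}^4=\bar\eta y_i^3$. Let $D$ be the first index with $y_D\ge\eta_1$. For $i<D$ we have $x_i<\eta_1/\bar\eta\le\bar\eta\le1/128$, which gives

$$
D\le1+\log_{4/3}\ln(1/\eta). \tag{A.1}
$$

Let the controller of level $D$ be Act. For $i<D$, let the controller of level $i$ run $\mathrm{Improve}(s,y_i,\eta^p)$ with rollouts of level $i+1$. The absolute constant $p\ge1$ is chosen below. The required controller is that of level $0$.

In the discounted case, truncate the rollouts of level $i$ after $\lceil H\ln(4/\tau)\rceil=O(H\ln(1/\eta))$ steps, with $\tau$ computed for $\beta=y_i$. This adds at most $\tau/4$ to the bias, which Lemma 2 tolerates.

Let $T_i\ge2$ be the number of rollouts in one call of level $i$, times their maximal length. It bounds both the transitions of that call and its calls to level $i+1$. We have $Hm^{5/2}LM\mu^{-4}\le\bar\eta^{-2}$, and both $m$ and $L/\mu$ are at most $1/\eta$. So (2) gives

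$$
T_i\le C_1p\,\ln^3(1/\eta)\,\bar\eta^{-5}x_i^{-3}\le C_1p\,\ln^3(1/\eta)\,x_i^{-8}, \tag{A.2}
$$

where $C_1$ is an absolute constant. Since $\prod_{i<D}x_i^{-1}\le x_0^{-4}\le\eta^{-4}$, it follows that

$$
T:=\prod_{i<D}T_i\le\big(C_1p\ln^3(1/\eta)\big)^D\eta^{-32}.
$$

By (A.1), the logarithm of the first factor is at most $C_2(1+\ln p)\ln(1/\eta)$ for an absolute constant $C_2$. Fix $p$ so large that $\eta^pT\le\eta^2$.

For this $p$, (A.1) also shows that the first factor is $\exp\big(O((\ln\ln(1/\eta))^2)\big)$. Hence $T=O(\eta^{-33})$. For fixed problem constants, the first inequality in (A.2) gives $T\le\eta^{-12-o(1)}$. Outside Act, one decision makes at most $2T$ simulator calls, $T$ calls of Improve and $T$ calls of Act. This proves claim 3.

Now repair the labels of Act as in Theorem 2. This changes the run with probability at most $\delta$, and it makes level $D$ surely $y_D$-accurate. Within one given decision, also repair every inaccurate output at the levels $i<D$.

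Theorem 1 applies to each of these calls, because $y_{i+1}^4=\bar\eta y_i^3$. The conditional probability of any repair at these levels is therefore at most $T\eta^p\le\eta^2$. This proves claim 1.

When only the labels of Act are repaired, each decision contributes at most $L\eta^2/2+\eta^2\le2L\eta^2$ to the telescoped excess cost. The actual run differs with probability at most $\delta$, and costs are at most $1$. This proves claim 2. ∎

### B. Proof of Theorem 6

Draw $u$ uniformly from the unit sphere. We use the cap bound [25]

$$
\Pr\big(|\langle x,u\rangle|>t\big)\le2\exp\big(-mt^2/(2|x|^2)\big). \tag{A.3}
$$

For each family we give a *null problem* that does not depend on $u$. When an algorithm runs on the null problem, its queries and its output are independent of $u$. Couple this run with the run on problem $u$ until their responses first differ.

Suppose that each query of the null run produces a difference with probability at most $p$, averaged over $u$. An action within $1/2$ of $u$ satisfies $\langle a,u\rangle\ge1/2$. By (A.3), an algorithm with $N$ queries then succeeds with probability at most $Np+2e^{-m/32}$. It remains to obtain $p=2^{-\Omega(W)}$ in each case.

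**Family (a).** The idea is to let each stage cancel the visible signal of the previous one. Hiding a minimizer behind a small oracle error goes back to [22].

Fix a smooth function $\varphi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. The functions $\varphi(|y|^2)\langle y,u\rangle^j$, for $j=1,2$, have second and third derivatives bounded in operator norm by a constant $c_0\ge1$ independent of $m$. Put $b=8c_0$ and $z_0=1/(2c_0)$. For $|z|\le z_0$, and with $t=\langle x,u\rangle$, define

$$
w_z(x)=\varphi(|x|^2/b^2)\,\big[2(1+z)t-zt^2\big],\qquad G_z(x)=|x|^2+1+z-w_z(x).
$$

Then $\|\nabla^2w_z\|\le4c_0/b+c_0z_0=1$. Hence $I\preceq\nabla^2G_z\preceq3I$, and the third derivative of $G_z$ is $O(1)$. For $|x|\le b$,

$$
G_z(x)=|x-tu|^2+(1+z)(t-1)^2 .
$$

So, for every admissible $z$, the global minimum of $G_z$ is $0$ and is attained at $u$.

Let $H=W$, and let the state be the list of past actions. Set $r_h=2^{1-h}$, $z_1=0$ and $w_h=w_{z_h}(a_h/r_h)$. Let $z_{h+1}$ be $4w_h$ clipped to $[-z_0,z_0]$. The only cost is paid at stage $H$. It is a Bernoulli variable with mean $F_u/(14H)$, where

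$$
F_u=\sum_{h=1}^H r_h^2\,G_{z_h}(a_h/r_h)\in[0,\,27H/2].
$$

Whatever the earlier actions, the terms after stage $h$ can all be made zero. Thus $Q^\star$ at stage $h$ equals $r_h^2G_{z_h}(a/r_h)/(14H)$ plus a term independent of $a$. This gives the stated Hessian bounds and $M=O(2^W)$. It also gives $\pi^\star=r_hu$, which is exactly rich with $\Phi=I$.

The null problem replaces $F_u$ by $F_0=\sum_h(|a_h|^2+r_h^2)$. Put $t_0=z_0/20$. Call a query *typical* if, for each $h$, either $|a_h|\ge2br_h$ or $|\langle a_h,u\rangle|\le t_0r_h$.

For a typical query, $|w_h|\le4t_0$, so no clipping occurs and $r_{h+1}^2z_{h+1}=r_h^2w_h$. The sum then telescopes to $F_u=F_0-r_H^2w_H$. Together with (A.3), this yields

$$
p\le4^{1-W}+2W\exp\big(-Wt_0^2/(8b^2)\big).
$$

**Family (b).** We use products to hide the signal, as in [23]. Let $g(a)=1-|a-u|^2/9$, which lies in $[0,1]$ on $\mathbb B_2$.

The state consists of the last $W-1$ actions, initially zero. At each step, draw a bit whose mean is the product of $g$ over these actions and the current one. The cost is $(1-\gamma)(1-\text{bit})$.

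The action $u$ maximizes every factor, so $\pi^\star\equiv u$, which is exactly rich with $\Phi=I$. Moreover,

$$
Q^\star(s,a)=\text{const}(s)-(1-\gamma)\,\kappa(s)\,g(a).
$$

The current action enters $W$ products, so $\kappa(s)\le W$. The product that starts with the current action contains no past factor, so $\kappa(s)\ge\gamma^{W-1}\ge1/e$. This gives the curvature bounds.

In the null problem the bit is always zero. If $|\langle a,u\rangle|\le1/4$, then $g(a)\le15/16$. Hence

$$
p\le(15/16)^W+2We^{-W/128}.
$$

**Family (c).** Use the same register of actions and the same bits, with $H=W^2$ and costs $(1-\text{bit})/H$. At stage $H$, replace the mean of the bit by

$$
\frac1W\sum_{j=1}^W\ \prod_{h=H-j+1}^H g(a_h).
$$

After each stage, the system is absorbed with probability $1/W$, independently of the actions. A similar leakage is used in [24]. Absorbed states have cost $|a|^2/(4H)$ and features $\Phi=0$. All other states have $\Phi=I$.

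Then $\pi^\star=\Phi u$. At a state that is not absorbed, $Q^\star(s,a)=\text{const}(s)-\kappa(s)g(a)/H$ with $\kappa(s)\le W$. The product that starts with the current action is paid within $W-1$ further steps, with weight at least $1/W$. Hence $\kappa(s)\ge1/(eW)$, and the curvature bounds hold. They also hold at absorbed states.

In the null problem all bits are zero. Treat each episode as one query. A difference requires one of three events: survival until stage $H$, an action with $|\langle a,u\rangle|>1/4$, or a nonzero bit before stage $H$ in the absence of such an action. Therefore

$$
p\le e^{1-W}+2He^{-W/128}+H(15/16)^W .
$$

In all three families $p=2^{-\Omega(W)}$, which completes the proof. ∎
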